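# The Price of Partial Staleness: Additive Bounds for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial staleness hides communication by letting the gradients of $s$ out of $d$ parameters arrive one step late. We ask how much of the resulting slowdown any compensation rule can remove, for deterministic methods that minimize convex functions with exact gradients. Let $N\ge2$ be the exact minimax number of iterations without staleness, and let $d\ge 3N$ and $s\ge2$. For Lipschitz functions, the minimax number with staleness is $N+\Theta(\min\{s,N\})$. The same holds for smooth functions whose optimal value is known. When that value is unknown, our upper bound has an additional $O(\sqrt N)$ term. In all three settings, staleness is asymptotically free if and only if $s=o(N)$. Once $s\ge 2N-2$, exactly $2N-1$ iterations are needed, however small the stale fraction $s/d$ is. These bounds count gradient evaluations only.

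## 1 Introduction

A training pipeline can overlap communication with computation if it accepts gradients that are one step old. SAPipe [1] limits the damage in two ways. It makes only the first few layers stale, and it corrects their updates by weight prediction or delay compensation. Its analysis, for smooth non-convex stochastic problems with randomly chosen stale coordinates, gives an error term proportional to the stale fraction $\kappa=s/d$.

How far can this design be pushed? Known lower bounds for delayed gradients [2, 3] delay the whole gradient and are stated up to constant factors. A one-step delay never costs more than a factor of two, because a method can wait. The question therefore concerns the leading constant. We study it for convex functions, where the complexity without staleness is known exactly [4, 5, 6], and we keep the stale set fixed, as the SAPipe system does.

Write $T_s$ for the minimax number of iterations of deterministic methods with exact gradients, and $N$ for its value without staleness in high dimension. Our contributions are the following:

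- We prove $T_s\ge N+\min\{\lfloor s/2\rfloor,N-1\}$ for Lipschitz and for smooth convex functions when $d\ge3N$ (§ 4.2, Theorem 1).
- We introduce a compensation rule that perturbs the starting point in the stale coordinates. On Lipschitz convex functions it needs at most $N+577s$ iterations, so the overhead does not grow with the accuracy (§ 3.1, Theorem 2).
- We accelerate the rule. On smooth convex functions it needs $N+O(s)$ iterations if the optimal value is known, and $N+O(s+\sqrt N)$ otherwise (§ 3.2, Theorem 3).

## 2 Background

**Preliminaries.** We minimize a convex $f:\mathbb R^d\to\mathbb R$ with optimal value $f^*$ and a minimizer $x^*$ in the ball $\mathcal B=\{z:\|z\|\le R\}$. We write $\Pi_K$ for projection onto $K$, and $\iota_K$ for the function that is $0$ on $K$ and $+\infty$ elsewhere. Also, $\operatorname{prox}_\Phi(y)=\arg\min_z\{\Phi(z)+\frac12\|z-y\|^2\}$.

**Partial staleness.** Let $S$ be the span of the $s\ge1$ stale coordinates, $P$ the orthogonal projector onto $S$, and $Q=I-P$. A query $x_t$ produces $f(x_t)$ and a subgradient $g_t$. When choosing $x_t$, a method knows

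$$f(x_j),\ Qg_j\quad(j\le t-1),\qquad\qquad Pg_j\quad(j\le t-2).$$

It may perform any deterministic computation on this information. We define $T_s$ as the least $T$ for which some method guarantees $\min_{t\le T}f(x_t)-f^*\le\varepsilon$ on the whole function class.

**Complexity without staleness.** Let $A_0=0$, and define $\alpha_k,\tilde\alpha_k>0$ by

$$A_k=A_{k-1}+\alpha_k=\tfrac12\alpha_k^2,\qquad \tilde\alpha_k^2=A_{k-1}+\tilde\alpha_k .$$

The $\alpha_k$ increase from $\alpha_1=2$. Since $\tilde\alpha_k\le\alpha_k$, we have $\tilde\alpha_k^2\le A_k$. For $G$-Lipschitz and $L$-smooth functions respectively, set

$$N=\lceil G^2R^2/\varepsilon^2\rceil,\qquad\qquad N=\min\{n\ge1: LR^2\le2\tilde\alpha_n^2\varepsilon\}.$$

Without staleness, $N$ queries suffice, by the subgradient method and by the optimized gradient method (OGM) [5]. Fewer do not suffice in high dimension [4, 6]. Repeating each query while its gradient arrives gives $T_s\le2N-1$.

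## 3 Compensation Design

We rescale $f$ so that $G=1$ or $L=1$.

### 3.1 Gaussian Compensation

Let $\xi\sim\mathcal N(0,\sigma^2P)$, a Gaussian vector supported on the stale coordinates. We keep a convex model $\Phi_t$ of the first $t$ answers, and let $v_t$ be a multiple of $g_t$. With $\Phi_{-1}=\Phi_0=\iota_{\mathcal B}$ and $v_0=0$, the compensated iterate is

$$w_t=\mathbb E\,\operatorname{prox}_{\Phi_{t-2}}(\xi-Qv_{t-1}).\tag{1}$$

This point is deterministic and does not use $Pg_{t-1}$.

Informally, (1) averages copies of one method started at different points of $S$. If earlier cuts leave a stale direction free, the copies are spread along it, and a new cut reaches them at different depths. If earlier cuts block that direction, the copies must move farther in the fresh coordinates. Both cases yield extra progress of order $\|Pv_t\|^2$, which pays for the delay. The cost $\mathbb E\|\xi\|^2=\sigma^2s$ is incurred only once.

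> **Algorithm 1** (Lipschitz functions)
>
> 1. Set $\sigma=24\varepsilon$, $g_0=0$ and $K_{-1}=K_0=\mathcal B$.
> 2. In round $t$, query $x_t=\mathbb E\,\Pi_{K_{t-2}}(\xi-\varepsilon Qg_{t-1})$.
> 3. Once $g_t$ is complete, set $K_t=\{z\in K_{t-1}:\langle g_t,z-x_t\rangle\le-\varepsilon\}$. Stop if this set is empty.

### 3.2 Acceleration

OGM combines a dual iterate with a gradient step, and staleness affects both. We replace the dual iterate by (1). In the gradient step we predict the missing part by about half of the last complete stale gradient, a damped version of SAPipe's second weight-prediction option. Define

$$m_t(z)=f(x_t)+\langle g_t,z-x_t\rangle+\tfrac12\|g_t\|^2,\qquad \hat m_t=\max_{j\le t}m_j,$$
$$x_t^+=x_t-g_t,\qquad f_t^+=f(x_t)-\tfrac12\|g_t\|^2 .$$

> **Algorithm 2** (smooth functions)
>
> 1. Set $B=4\sqrt{\alpha_{N+1}\varepsilon}$, $\sigma=384B$, $\Lambda_0=0$ and $(q_0,U_0)=(0,\infty)$, with $0\cdot\infty=0$. Set $\rho_0=0$ and $u_0=u_{-1}=0$.
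> 2. In round $t$, let $a_t>0$ solve $a_t^2=2(\Lambda_{t-1}+a_t)$. Let $\rho_t=a_{t-1}/a_t$ if round $t-1$ is short, and $\rho_t=0$ otherwise. Unless round $t$ is void, its query satisfies
> $$(\Lambda_{t-1}+a_t)x_t=\Lambda_{t-1}q_{t-1}+a_tw_t+\tfrac12a_t\rho_t\big(u_{t-1}-\tfrac12\rho_{t-1}u_{t-2}\big).\tag{2}$$
> 3. Once $g_t$ is complete, apply the first case that holds.
>    - *Void*, if round $t-1$ is long. Set $\lambda_t=0$ and $(q_t,U_t)=(q_{t-1},U_{t-1})$.
>    - *Short*, if $a_t\|g_t\|\le B$. Set $\lambda_t=a_t$ and $(q_t,U_t)=(x_t^+,f_t^+)$.
>    - *Long*, otherwise. Set $\lambda_t=B/(2\|g_t\|)$. Let $(q_t,U_t)$ be whichever of $(q_{t-1},U_{t-1})$ and $(x_t^+,f_t^+)$ has the smaller second entry.
> 4. Set $\Lambda_t=\Lambda_{t-1}+\lambda_t$, $v_t=\lambda_tg_t$ and $u_t=Pv_t$. Update the model.
>    - Option 1 ($f^*$ known): $\Phi_t=\iota_{\{z\in\mathcal B:\ \hat m_t(z)\le f^*\}}$.
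>    - Option 2 ($f^*$ unknown): $\Phi_t=\Lambda_t(\hat m_t-f^*)+\iota_{\mathcal B}$. Its proximal map does not depend on $f^*$.
> 5. After $T$ rounds, wait one round and query $q_T$.

Algorithm 2 respects the delay. At round $t$ it knows whether round $t-1$ is void. If so, or if $t=1$, then (2) involves only complete answers. Otherwise it evaluates (2) as if round $t-1$ were short. In that case $Qv_{t-1}=a_{t-1}Qg_{t-1}$ and $\Lambda_{t-1}=a_{t-1}^2/2$, so the missing gradient cancels:

$$\Lambda_{t-1}q_{t-1}+\tfrac12a_t\rho_tu_{t-1}=\Lambda_{t-1}(x_{t-1}-Qg_{t-1}).$$

If the guess is wrong, round $t$ is void and (2) is not required.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *The function $f$ is convex and $G$-Lipschitz on $\mathbb R^d$, and has a minimizer in $\mathcal B$.*

**Assumption 2.** *The function $f$ is convex on $\mathbb R^d$, has an $L$-Lipschitz gradient, and has a minimizer in $\mathcal B$.*

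Methods know $S$, $R$, $\varepsilon$, and $G$ or $L$.

### 4.2 Complexity Analysis

The proofs are in Appendices A and B.

**Theorem 1.** *Under Assumption 1 or 2, if $d\ge3N$, then even when $f^*$ is known,*
$$T_s\ge N+\min\{\lfloor s/2\rfloor,\,N-1\}.$$
*In particular, $T_s=2N-1$ if also $s\ge2N-2$.*

**Remark 1.** *Adding fresh parameters sends $\kappa$ to zero and leaves this bound unchanged. **For $s\ge2N-2$, no compensation rule in this model beats waiting in the worst case.***

**Theorem 2.** *Under Assumption 1, in every dimension, Algorithm 1 gives $T_s\le N+577s$.*

**Remark 2.** *A worst-case regret bound for delayed linear losses cannot give this result, even for $s=1$. Following the repetition argument of [7], put independent random slopes $\pm G$ on the stale coordinate and repeat each twice. Every learner then has expected regret $(2/\sqrt\pi+o(1))GR\sqrt T$, which corresponds to $(4/\pi+o(1))N$ iterations. **One stale coordinate costs a constant factor in online learning, but only a constant number of steps in optimization.***

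**Theorem 3.** *There is an absolute constant $C$ such that, under Assumption 2 and in every dimension, Algorithm 2 gives*
$$T_s\le N+Cs\quad\text{if $f^*$ is known},\qquad\quad T_s\le N+C(s+\sqrt N)\quad\text{if it is not.}$$

Combining these theorems with $T_s\le 2N-1$ gives the following.

**Corollary 1.** *Let $N,s\ge2$ and $d\ge3N$. Then $T_s-N=\Theta(\min\{s,N\})$ under Assumption 1. The same holds under Assumption 2 if $f^*$ is known or $s\ge\sqrt N$. Under either assumption, whether or not $f^*$ is known, $T_s/N\to1$ as $N\to\infty$ if and only if $s/N\to0$.*

**Remark 3.** *Suppose a pipelined iteration takes time $1$ and a synchronous one takes $1+c$, with $c\le1$. Ignoring the cost of compensation, the ratio of minimax running times is $(1+c)N/T_s$. It tends to $1+c$ when $s=o(N)$, and to $(1+c)/2\le1$ when $s\ge2N-2$. **The deciding quantity is $s/N$, rather than $s/d$.***

## 5 Related Work

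**Delayed gradients.** Arjevani, Shamir and Srebro [2] and Woodworth et al. [3] show that delaying the whole gradient multiplies the noiseless complexity by the order of the delay. Recent work proves the analogous statement for monotone variational inequalities [8]. Theorem 1 uses the same chain mechanism, with the classical Lipschitz hard instance and a Moreau-envelope form of Drori's smooth instance [6]. What it adds is an adversary that spends only two stale dimensions per wasted query. The main new content of this paper is the matching upper bounds.

**Low-dimensional blocks.** Gladin, Alkousa and Gasnikov [9] nest an accelerated method inside a cutting-plane method on a small block. Fomin and Gasnikov [10] reduce the overhead of such nesting for saddle-point problems. These works count calls to two separate oracles up to constant factors, so they do not resolve the cost of a one-step delay.

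**Perturbation and memory.** Perturbing a minimizer is the idea of follow-the-perturbed-leader [11], whose analysis through Gaussian smoothing appears in [12]. Rule (1) also resembles the Steiner point used to chase nested convex bodies [13]. Optimal methods that retain all past cuts appear in [4, 14], and the weights of Algorithm 2 come from OGM [5]. We have not found Lemma 1 below in this literature.

## 6 Conclusion

For deterministic Lipschitz convex optimization in high dimension, the worst-case cost of partial staleness is a number of iterations proportional to $s$, until the total has doubled. The same holds for smooth functions with known optimal value, and up to $O(\sqrt N)$ iterations without it. Compensation can therefore preserve the exact leading constant precisely when the stale parameters are few compared with the iterations.

# Appendix

## A Proofs

**Lemma 1.** *(General bound) Let $B>0$, $0<\delta\le\frac12$, $\eta=\delta^2/6$ and $\sigma=B/\eta$. For $t=1,\dots,T$, let $\ell_t$ be affine with gradient $v_t$, where $\|v_t\|\le B$. Let $\Phi_t$ be proper, closed and convex, with $\operatorname{dom}\Phi_t\subseteq\operatorname{dom}\Phi_{t-1}$ and $\Phi_t(x^*)\le0$. Suppose that, for some $\theta_t\ge0$,*

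$$\ell_t\le\theta_t\Phi_t\le\Phi_t-\Phi_{t-1}\quad\text{on }\operatorname{dom}\Phi_t.\tag{3}$$

*Put $\zeta_t=\min\{B,\,4\theta_t(R+3\sigma\sqrt s)\}$. Then the points (1) satisfy*

$$\sum_{t=1}^T\Big[\ell_t(w_t)-\tfrac12\|Qv_t\|^2-\delta\|Pv_t\|^2\Big]\le\frac{R^2+\sigma^2s}{2}+\frac1\eta\sum_{t=1}^T\zeta_t^2 .$$

The usual bound without delay charges $\frac12\|v_t\|^2$ per step. Here the stale part is charged at a rate $\delta\le\frac12$, even though it arrives late.

*Proof.* Set $\ell_0=\ell_{T+1}=0$ and $u_t=Pv_t$. For $0\le t\le T+1$, define

$$V_t(y)=\min_z\Big\{\tfrac12\|z-y\|^2+\Phi_{t-1}(z)+\ell_t(z)\Big\}.$$

The minimizer $p_t(y)=\operatorname{prox}_{\Phi_{t-1}}(y-v_t)$ lies in $\mathcal B$ and is 1-Lipschitz in $y$. Moreover, $\nabla V_t(y)=y-p_t(y)$ and $w_t=\mathbb E\,p_{t-1}(\xi+u_{t-1})$. Since $V_0\ge0$ and $V_{T+1}(y)\le\frac12\|x^*-y\|^2$,

$$\Delta:=\mathbb E[V_{T+1}(\xi)-V_0(\xi)]\le\tfrac12(R^2+\sigma^2s).$$

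**Step 1: two bounds on the increments.** Let $D_t=V_t-V_{t-1}$ and $e_t=p_t-p_{t-1}+v_t$. Let $h_0=0$, and let $h_t=(\theta_t\Phi_t-\ell_t)\circ p_{t+1}\ge0$ for $1\le t\le T$.

By (3), $\Phi_{t-1}(p_t)\ge\Phi_{t-2}(p_t)+\ell_{t-1}(p_t)+h_{t-1}$. Strong convexity of the problem defining $V_{t-1}$ then gives, for $1\le t\le T+1$,

$$\begin{aligned}D_t&\ge\tfrac12\|p_t-p_{t-1}\|^2+\ell_t(p_t)+h_{t-1}\\&=\ell_t(p_{t-1})-\tfrac12\|v_t\|^2+\tfrac12\|e_t\|^2+h_{t-1}.\end{aligned}\tag{4}$$

Fix $y$ and let $\varphi(\tau)=D_t(y-\tau u_t)$. Since $\nabla D_t=p_{t-1}-p_t=v_t-e_t$, the function $\varphi$ is Lipschitz and

$$-\varphi'=\|u_t\|^2-\langle u_t,e_t\rangle\ge\tfrac12\|u_t\|^2-\tfrac12\|e_t\|^2 .$$

Add this to (4) at the point $y-\tau u_t$, and use $\varphi(0)=\int_0^\infty \exp(-\tau)(\varphi-\varphi')\,d\tau$. We obtain

$$D_t(y)\ge\int_0^\infty \exp(-\tau)\,\ell_t\big(p_{t-1}(y-\tau u_t)\big)\,d\tau-\tfrac12\|Qv_t\|^2.\tag{5}$$

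**Step 2: sensitivity to stale shifts.** From now on, functions are restricted to $S$ and differentiated within $S$. Write $\bar\psi(y)=\mathbb E\,\psi(\xi+y)$. If $\psi$ is locally Lipschitz and its gradient grows at most linearly, Gaussian integration by parts gives

$$\nabla\bar\psi(y)=\mathbb E\nabla\psi(\xi+y)=\sigma^{-2}\mathbb E[\xi\,\psi(\xi+y)],\qquad\nabla^2\bar\psi(y)=\sigma^{-2}\mathbb E[\nabla\psi(\xi+y)\xi^\top].$$

Applying Cauchy–Schwarz in each unit direction yields

$$\|\nabla\bar\psi(0)\|\le\sigma^{-1}\|\psi(\xi)\|_{L^2},\qquad\|\nabla^2\bar\psi(y)\|_{\rm op}\le\sigma^{-1}\|\nabla\psi(\xi+y)\|_{L^2}.\tag{6}$$

Let $r_t(y)=\mathbb E\,\ell_t(p_{t-1}(\xi+y))$. This function is $B$-Lipschitz, and it is $\eta$-smooth by (6). Put $E_t=\frac12\mathbb E\|e_t(\xi)\|^2$ and $H_t=\mathbb E\,h_t(\xi)$. We claim that, for $1\le t\le T$,

$$\|\nabla r_t(0)\|\le\zeta_t+\sqrt{\tfrac52\eta H_t}+\eta\sqrt{2E_t}+\eta\sqrt{2E_{t+1}}.\tag{7}$$

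This is immediate if $\zeta_t=B$, so suppose $\zeta_t<B$. With $\psi_t=\theta_t\Phi_t\circ p_{t+1}$, we have

$$\ell_t\circ p_{t-1}=\psi_t-h_t-\langle v_t,e_t+e_{t+1}\rangle+\langle v_t,v_t+v_{t+1}\rangle .$$

The last term is constant. By (6), the term involving $e_t+e_{t+1}$ contributes at most the last two terms of (7).

For $\psi_t$, note that $y-v_{t+1}-p_{t+1}(y)\in\partial\Phi_t(p_{t+1}(y))$. Hence

$$\psi_t(y)-\psi_t(y')\le\theta_t(\|y\|+B+R)\|y-y'\|.$$

For $\|y\|\le\sigma$, this implies

$$\|\nabla\psi_t(\xi+y)\|_{L^2}\le\theta_t(\sigma\sqrt s+\sigma+B+R)\le\zeta_t/4 .$$

In particular, $\|\nabla\bar\psi_t(0)\|\le\zeta_t$.

For $h_t$, the same estimate gives $\|\nabla h_t(\xi+y)\|_{L^2}\le\frac54B$ when $\|y\|\le\sigma$. Thus $\bar h_t$ is $\frac54\eta$-smooth on that ball, and the point $y=-\nabla\bar h_t(0)/(\frac54\eta)$ lies in the ball. At this point,

$$0\le\bar h_t(y)\le H_t-\|\nabla\bar h_t(0)\|^2/(\tfrac52\eta).$$

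This proves (7).

**Step 3: summation.** Define

$$X=\sum_{t=1}^T\|u_t\|^2,\quad Z=\sum_{t=1}^T\zeta_t^2,\quad M^2=\sum_{t=1}^T\|\nabla r_t(0)\|^2,\quad\Gamma=\sum_{t=1}^{T+1}(E_t+H_{t-1}).$$

By Cauchy–Schwarz, the square of the sum of the last three terms in (7) is at most $(\frac52\eta+8\eta^2)(H_t+\frac12E_t+\frac12E_{t+1})$. Since $\eta\le\frac1{24}$, it follows that $M\le\sqrt Z+\sqrt{3\eta\Gamma}$.

Let $\Sigma=\sum_{t=1}^T[\ell_t(w_t)-\frac12\|Qv_t\|^2]$, and let $\Sigma_0$ be the same sum with $r_t(0)$ in place of $\ell_t(w_t)$. Then

$$\begin{aligned}\Sigma&\le\Sigma_0+M\sqrt X+\tfrac\eta2X,\\ \Sigma_0&\le\Delta+\tfrac12X-\Gamma,\\ \Sigma_0&\le\Delta+M\sqrt X+\eta X.\end{aligned}$$

The first line uses $\ell_t(w_t)=r_t(u_{t-1})$ and the smoothness of $r_t$. The second sums the expectation of (4). The third sums the expectation of (5), using

$$r_t(-\tau u_t)\ge r_t(0)-\tau\langle\nabla r_t(0),u_t\rangle-\tfrac\eta2\tau^2\|u_t\|^2 .$$

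Adding the three lines with weights $1,\delta,1-\delta$ gives

$$\Sigma\le\Delta+\big(\tfrac\delta2+\tfrac32\eta\big)X+2\sqrt{ZX}+(2-\delta)\sqrt{3\eta\Gamma X}-\delta\Gamma .$$

Maximizing over $\Gamma$ and using $3\eta/\delta=\delta/2$, the last two terms total at most

$$\frac{3\eta(2-\delta)^2}{4\delta}X\le\big(\tfrac\delta2-\tfrac52\eta\big)X .$$

Finally, $2\sqrt{ZX}\le\eta X+Z/\eta$. Therefore $\Sigma\le\Delta+\delta X+Z/\eta$. $\square$

**Proof of Theorem 2.** Suppose the first $T$ queries all have error above $\varepsilon$. By convexity, $\ell_t(z)=\varepsilon(\varepsilon+\langle g_t,z-x_t\rangle)$ is negative at $x^*$. Thus $x^*\in K_t$ for all $t\le T$, and none of these cuts stops the algorithm.

Apply Lemma 1 with $\Phi_t=\iota_{K_t}$, $\theta_t=0$, $B=\varepsilon$ and $\delta=\frac12$, so that $\sigma=24\varepsilon$ and $w_t=x_t$. Each summand is at least $\varepsilon^2/2$, which gives $T\le R^2/\varepsilon^2+576s$. Hence one of the first $N+576s+1\le N+577s$ queries has error at most $\varepsilon$. $\square$

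**Proof of Theorem 3.** For the analysis, shift $f$ so that $f^*=0$. Every 1-smooth convex function satisfies

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$

This gives $m_t(x^*)\le0$ and $m_t(x_j^+)\le f_j^+$ for all $j,t$. Also $f(x_j^+)\le f_j^+$. Consequently $m_t(q_{t-1})\le U_{t-1}$ and $f(q_T)\le U_T$.

Let $\ell_t=\lambda_tm_t$. We have $\|v_t\|\le B$ in every round. Condition (3) holds with $\theta_t=0$ under Option 1, and with $\theta_t=\lambda_t/\Lambda_t$ under Option 2. We will use Lemma 1 with $\delta=\frac18$ and $\eta=\frac1{384}$.

**Step 1: one round.** Put $\mu_t=\lambda_t/a_t$ and

$$J_t=\tfrac12\rho_t\langle u_t,u_{t-1}\rangle-\tfrac14\rho_t\rho_{t-1}\langle u_t,u_{t-2}\rangle .$$

In a non-void round, apply the affine function $m_t$ to (2) and multiply by $\mu_t$. Using $m_t(x_t)=f_t^++\|g_t\|^2$ and $\Lambda_{t-1}+a_t=a_t^2/2$, we get

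$$\ell_t(w_t)\ge\Big[\lambda_tf_t^++\mu_t\Lambda_{t-1}(f_t^+-U_{t-1})\Big]+\frac{\|v_t\|^2}{2\mu_t}-J_t .$$

In a short round, the bracket equals $\Lambda_tU_t-\Lambda_{t-1}U_{t-1}$. In a long round it is at least this quantity, because $0<\mu_t<\frac12$ and $U_t=\min\{U_{t-1},f_t^+\}$.

Let $\beta_t=\frac{B^2}8(\mu_t^{-1}-1)\ge\frac{B^2}8$ in long rounds, and $\beta_t=0$ otherwise. Then

$$\ell_t(w_t)-\tfrac12\|Qv_t\|^2-\tfrac18\|u_t\|^2\ge\Lambda_tU_t-\Lambda_{t-1}U_{t-1}+\beta_t+\tfrac38\|u_t\|^2-J_t.\tag{8}$$

This also holds in void rounds, where both sides vanish.

**Step 2: the prediction error.** We claim $\sum_tJ_t\le\frac38\sum_t\|u_t\|^2$. Since $a_t$ is nondecreasing, $\rho_t\in[0,1]$. For fixed vectors $u_t$, the sum $\sum_tJ_t$ is affine in each $\rho_t$, so it suffices to consider $\rho_t\in\{0,1\}$.

The sum then splits into blocks of consecutive indices, with a new block wherever $\rho_t=0$. For each block, extended by zero vectors on both sides,

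$$\tfrac38\sum_t\|u_t\|^2-\sum_tJ_t=\tfrac18\sum_t\|u_t-u_{t-1}+u_{t-2}\|^2\ge0 .$$

This proves the claim. Summing (8) and applying Lemma 1 gives

$$\Lambda_TU_T+\sum_t\beta_t\le\tfrac12(R^2+\sigma^2s)+384\sum_t\zeta_t^2.\tag{9}$$

**Step 3: the terms $\zeta_t$.** They vanish under Option 1, and they vanish in void rounds. Under Option 2, let $\mu_0=1/3074$. A long round with $\mu_t<\mu_0$ has $\beta_t\ge B^2/8+384\zeta_t^2$.

Every other non-void round has $\mu_t\ge\mu_0$, and therefore

$$\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}}\ge\frac{\mu_ta_t}{2\sqrt{\Lambda_{t-1}+a_t}}\ge\frac{\mu_0}{\sqrt2},\qquad\theta_t\le\frac{a_t}{\Lambda_{t-1}+a_t}\le\sqrt{2/\Lambda_t}.$$

The $j$th such round thus has $\theta_t\le2/(j\mu_0)$. Comparison with an integral gives $\sum_{j\ge1}\min\{B,b/j\}^2\le2bB$ for every $b>0$. These rounds therefore contribute $O(B(R+\sigma\sqrt s))$ to $\sum_t\zeta_t^2$.

We also have $R^2\le2A_N\varepsilon\le2N\alpha_{N+1}\varepsilon=NB^2/8$. If $n_{\rm long}$ rounds are long, (9) now yields

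$$\Lambda_TU_T+n_{\rm long}B^2/8\le A_N\varepsilon+\tfrac12\sigma^2s+\mathcal E,\tag{10}$$

where $\mathcal E=0$ under Option 1, and $\mathcal E=O(B^2(\sqrt N+\sqrt s))$ under Option 2.

**Step 4: counting rounds.** Suppose $k$ rounds are short. The map $\Lambda_{t-1}\mapsto\Lambda_{t-1}+a_t$ is increasing and sends $A_j$ to $A_{j+1}$, so $\Lambda_T\ge A_k$. Each void round follows a long one, so $T-k\le2n_{\rm long}$.

If $U_T>\varepsilon$, the left side of (10) is at least

$$\varepsilon\big[A_k+(T-k)\alpha_{N+1}\big]\ge\varepsilon\big[A_N+(T-N)\alpha_{N+1}\big]=A_N\varepsilon+(T-N)B^2/16 .$$

The inequality holds because the increments of $A_k$ increase. It follows that

$$T-N\le8\cdot384^2s+16\mathcal E/B^2 .$$

For any larger $T$ we have $f(q_T)\le U_T\le\varepsilon$, and $q_T$ is queried in round $T+2$. $\square$

## B Proof of Theorem 1

The case $N=1$ is trivial, so let $n=N-1\ge1$. We again take $G=1$ or $L=1$.

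**Lemma 2.** *In each of the two classes there is a function $\phi$ on $\mathbb R^n$, with minimum value $0$ and a subgradient selection $\phi'$, that has the following property. If $y_k\le0$ and $y_j=0$ for all $j>k$, then $\phi(y)>\varepsilon$ and $\phi'(y)_j=0$ for all $j>k$.*

*Proof.* For positive $c_j,\gamma_j$, let

$$F(z)=\max\Big\{0,\ \max_{j\le n}(c_j-\gamma_jz_j)\Big\}.$$

This function vanishes at $z^*=(c_j/\gamma_j)_{j\le n}$.

*Lipschitz case.* Take $\phi=F$, $\gamma_j=1$ and $c_j=R/\sqrt n$. Then $\|z^*\|=R$, and $c_j>\varepsilon$ because $n<R^2/\varepsilon^2$. Select the gradient of the active indexed piece of smallest index, or zero if there is none. At the stated points, piece $k$ exceeds $\varepsilon$ and is at least every later piece.

*Smooth case.* Take $\phi(y)=\min_z\{F(z)+\frac12\|z-y\|^2\}$. It is convex and 1-smooth, and $\phi(z^*)=0$. Choose

$$\gamma_j^2=c_j/\alpha_j,\quad c_{j+1}=c_j-\gamma_j^2\quad(j<n),\qquad\gamma_n^2=c_n/\tilde\alpha_n .$$

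For $j<n$ we have $\alpha_jc_j=2A_jc_{j+1}-2A_{j-1}c_j$. Telescoping gives

$$\|z^*\|^2=\sum_{j<n}\alpha_jc_j+\tilde\alpha_nc_n=(2A_{n-1}+\tilde\alpha_n)c_n=2\tilde\alpha_n^2\big(c_n-\tfrac12\gamma_n^2\big).$$

Choose $c_1$ so that this equals $R^2$. At a point $y$ as in the statement, keeping only piece $k$ gives

$$\phi(y)\ge c_k-\tfrac12\gamma_k^2\ge c_n-\tfrac12\gamma_n^2=\frac{R^2}{2\tilde\alpha_n^2}>\varepsilon .$$

The minimizing $z$ satisfies $z_j=y_j+\pi_j\gamma_j$, where $\pi\ge0$ is supported on active pieces and $\sum_j\pi_j\le1$. If $\pi_j>0$ for some $j>k$, then

$$F(z)=c_j-\pi_j\gamma_j^2<c_{k+1}=c_k-\gamma_k^2\le c_k-\gamma_kz_k\le F(z),$$

which is impossible. Hence $\nabla\phi(y)=y-z$ vanishes beyond coordinate $k$. $\square$

**Proof of Theorem 1.** Fix a deterministic method, and let $k_0=\min\{\lfloor s/2\rfloor,n\}$. We construct

$$f(x)=\phi\big(\langle\omega_1,x\rangle,\dots,\langle\omega_n,x\rangle\big)$$

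by choosing orthonormal vectors $\omega_1,\dots,\omega_n$ in $n$ stages. Every query $x$ of stage $k$ will satisfy

$$\langle\omega_k,x\rangle\le0,\qquad\langle\omega_j,x\rangle=0\quad(j>k).\tag{11}$$

By Lemma 2, such a query has error above $\varepsilon$. Its subgradient lies in the span of $\omega_1,\dots,\omega_k$, and its answer does not depend on later choices.

*Stages $k\le k_0$ have two queries each.* We maintain a subspace $S_k\subseteq S$ of dimension $s-2(k-1)\ge2$, orthogonal to all earlier queries and all earlier $\omega_j$. Initially $S_1=S$.

On the first query $x$, promise that $\omega_k\in S$ and $\langle\omega_k,x\rangle=0$. This determines $f(x)$ and makes the fresh part of the subgradient zero. The method must choose its next query $x'$ before it receives the stale part.

Now take a two-dimensional subspace of $S_k$ containing the projections of $x$ and $x'$ onto $S_k$. Choose a unit vector $\omega_k$ in it that is orthogonal to $x$, with the sign that makes $\langle\omega_k,x'\rangle\le0$. Both answers are now fully determined. Let $S_{k+1}$ be the orthogonal complement of this two-dimensional subspace in $S_k$. It is orthogonal to $x$, $x'$ and $\omega_k$.

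*Stages $k>k_0$ have one query each.* After receiving the query, choose $\omega_k$ orthogonal to all queries so far and all earlier $\omega_j$. There are fewer than $3n\le d$ constraints, so this is possible.

Thus (11) holds throughout, and all answers agree with the final function $f$, whose optimal value is $0$. The first $n+k_0$ queries all fail, so $T_s\ge N+k_0$. When $s\ge2N-2$, this matches the upper bound $2N-1$ from § 2. $\square$

## C Discussion

- The results concern convex objectives, exact aggregated gradients and deterministic methods. They do not settle the non-convex stochastic setting of [1], or compensation that uses a worker's local gradient as extra information.
- The algorithms store all past gradients and evaluate (1) exactly. They establish oracle complexity, and we make no claim about their running time.
- The constants are large and have not been optimized. For Option 1 of Theorem 3, the proof gives $C\le1.2\times10^6$.
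- We do not know the sharp constant multiplying $s$, or whether the $\sqrt N$ term can be removed when $f^*$ is unknown.
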